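# Capturing Functions of Several Linear Variables from Point Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega\subset\mathbb R^N$ be a convex body. Let $\Phi$ be any family of affine maps into $\mathbb R^k$, normalized so that each image $\phi(\Omega)$ lies between the balls of radii $1$ and $R$, where $R\ge\sqrt k$ is fixed. We determine how many deterministic adaptive point queries are needed to recover every $f=g\circ\phi$ to uniform accuracy $\epsilon$, when $\phi\in\Phi$ and $g$ is in the unit ball of $C^s$, $s>1$. Up to constant factors in the count and in $\epsilon$, which depend only on $k,s,R$, the answer is a sum of two terms. The first is the size of the smallest set that every $\phi$ maps to an $\epsilon^{1/s}$-net of $\phi(\Omega)$. The second is the cost of recovering only the linear functions in the class. No nondegeneracy of $g$ is assumed. As one application, for $k\ge2$ and $N\ge4k$, matrices with nonnegative maximal minors require $N^{k-1}\epsilon^{-k/s}$ queries on the cube, up to a factor $O(\log N)$, once $\epsilon\le c(\log N)^{-s}$.

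## 1 Introduction

Smoothness alone does not make a function of very many variables computable. DeVore [4] proposed to combine it with a reduction of variables, through the classes
$$\mathcal F(K,\Phi)=\{g\circ\phi:\ g\in K,\ \phi\in\Phi\},$$
where $K$ is a smoothness ball and the maps in $\Phi$ take $N$ variables to $k$. He gave recovery algorithms for coordinate projections (developed in [5]) and, when $k=1$, for stochastic vectors (developed in [2]). He named general $k\times N$ matrices as the goal.

For general $k$, the algorithms of [8, 14] assume that an average of $\nabla f\,\nabla f^T$ has $k$ singular values bounded away from zero. Without such a condition, uniform recovery can suffer from the curse of dimensionality already for $k=1$, both on the ball [12] and on the cube [7]. There are also query algorithms whose error is measured in a Gaussian mean [6]. As far as we know, there has been no general way to tell what uniform recovery costs for a given family of matrices.

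Two obstacles are easy to see. An algorithm must notice a narrow bump in $g$, whatever $\phi$ is. It must also recover $f$ when $g$ is linear. We prove that there are no others. If $s>1$, $\Omega$ is convex and the maps are normalized as in (2.1), then the optimal number of deterministic adaptive queries is
$$\tau(\epsilon^{1/s})+\lambda(\epsilon),\tag{1.1}$$
up to constant factors in the count and in $\epsilon$ (Theorem 3.3). Here $\tau$ and $\lambda$, defined in §2, measure the two obstacles. The constants do not depend on $N$, $\Omega$ or $\Phi$.

For a convex symmetric class, it is classical that recovery is no harder than recognizing the zero function [1]. The class $\mathcal F(K,\Phi)$ is not convex, and a difference of two of its members can involve $2k$ linear variables. For finite concept classes, the general upper bounds multiply a cost of verification by a logarithm of the size of the class [10]. In (1.1) the two costs add.

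We then estimate $\tau$ and obtain the following results in the same setting.

- Polynomially many queries suffice if and only if the linear functions of the class can all be nearly maximized on one set of polynomial size (§4).
- On the Euclidean ball of fixed dimension $N\ge k+2$, with all matrices having orthonormal rows, the cost is $\epsilon^{-(N+k-2)/(2s)}$ up to a logarithm (§4).
- On the cube, positivity of the entries does not prevent the curse when $k=2$, but positivity of the maximal minors prevents it for every $k$. For $k\ge2$, $N\ge4k$ and $\epsilon\le c(\log N)^{-s}$, the cost is $N^{k-1}\epsilon^{-k/s}$ up to a factor $O(\log N)$ (§5).
- On the cube, let $k\ge2$, and let the rows have $\ell_q$ norm at most $M$, where $0<q<1$ and $M\ge3^{1/q}$. For small $\epsilon$ and $N$ large in terms of $\epsilon$, the cost is $\exp(\Theta(\epsilon^{-q/(s(1-q))}))\log N$, with or without positivity of the minors (§6).

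## 2 Model classes and two measures of their size

Fix $k\ge1$, $s>1$ and $R\ge\sqrt k$. Unless we say otherwise, $c$ and $C$ are positive constants depending only on $k,s,R$. We write $|\cdot|$ for the Euclidean norm and $B_t$ for the closed ball of radius $t$ about $0\in\mathbb R^k$.

Let $r:=\lceil s\rceil-1$. The set $K$ consists of the functions on $\mathbb R^k$ whose partial derivatives of order at most $r$ are bounded by $1$, and whose derivatives of order $r$ are Hölder continuous with exponent $s-r$ and constant $1$.

Let $\Omega\subset\mathbb R^N$ be a convex body, and let $\Phi$ be a nonempty set of affine maps $\phi(x)=Ax+b$ such that
$$B_1\subset\phi(\Omega)\subset B_R.\tag{2.1}$$
We put $\mathcal F:=\mathcal F(K,\Phi)$.

Condition (2.1) plays the role of the normalization $\sum a_j=1$ in [4]. By John's theorem, an affine change of variables in $\mathbb R^k$ brings any map of rank $k$ to this form with $R=k$, or with $R=\sqrt k$ if $\Omega$ is symmetric. If the original image has bounded diameter, the change increases the norm of $g$ by at most a bounded factor. So (2.1) costs nothing when $\Phi$ is defined by a condition on row spaces. It is a real restriction when it is combined with, say, an $\ell_q$ bound on the rows.

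**Query complexity:** An algorithm asks for values of $f$ at points of $\Omega$, each point being determined by the previous answers, and returns a function $\hat f$ on $\Omega$. It works at *precision* $\eta$ if it tolerates an arbitrary error of size at most $\eta$ in each answer. Let $n(\mathcal G,\epsilon,\eta)$ be the least number of queries with which such an algorithm guarantees $\sup_\Omega|f-\hat f|\le\epsilon$ for all $f\in\mathcal G$. Our object of study is
$$n(\epsilon):=\min_{\eta>0}n(\mathcal F,\epsilon,\eta).$$

**Base points:** We call a finite set $\mathcal P\subset\Omega$ an *$h$-net for $\Phi$* if, for every $\phi\in\Phi$, each point of $\phi(\Omega)$ is within distance $h$ of $\phi(\mathcal P)$. This extends the Projection Property of [4]. The least size of an $h$-net for $\Phi$ is denoted by $\tau(h)$. Comparison of volumes gives $\tau(h)\ge h^{-k}$.

**Linear functions:** Fix $x_*\in\Omega$ and define
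$$\mathcal L:=\{x\mapsto w\cdot(\phi(x)-\phi(x_*)):\ |w|\le1,\ \phi\in\Phi\},\qquad \lambda(\epsilon):=\min_{\eta>0}n(\mathcal L,\epsilon,\eta).$$
Finding $\lambda$ is a problem of compressed sensing type. We always have $\lambda(\epsilon)\le N$, by querying $N$ points that form an affine basis with $x_*$.

**Lemma 2.1** *For $0<\epsilon\le1$, we have $n(\mathcal F,c\epsilon,0)\ge\tau(\epsilon^{1/s})$ and $n(c\epsilon)\ge\lambda(\epsilon)$.*

**Proof:** Put $h:=\epsilon^{1/s}$, and let $\mathcal P$ be the set an algorithm queries when all answers are $0$. If $\mathcal P$ is not an $h$-net, there are $\phi\in\Phi$ and $z\in\phi(\Omega)$ with $\operatorname{dist}(z,\phi(\mathcal P))>h$. Fix a smooth $\psi$ supported in $B_1$ with $\psi(0)=1$. For a small constant $c_0$, both profiles $\pm c_0h^s\psi((\cdot-z)/h)$ belong to $K$ and produce only zero answers. The error for one of them is at least $c_0\epsilon$.

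For the second inequality, multiply a linear profile by a smooth cutoff that equals $1$ on $B_R$. This shows that $c\mathcal L\subset\mathcal F$. $\square$

## 3 Recovering functions of $k$ linear variables

We now describe an algorithm that matches Lemma 2.1. Let $0<\eta\le\epsilon$, where $\epsilon$ is small in terms of $k,s,R$, and put
$$h:=\epsilon^{1/s},\qquad\alpha:=\min(1,s-1),\qquad\rho:=\eta\,\epsilon^{k+1},\qquad\kappa:=(k+2)(2+2/\alpha).$$
The answers may have errors up to $\eta_0:=\eta^\kappa\le\rho^{2+2/\alpha}$. We take an $h$-net $\mathcal P$ for $\Phi$ as our base points, and let $f=g\circ\phi\in\mathcal F$ be the unknown function.

The algorithm collects linear functions of $\phi(x)$ one at a time. After each new one, it tests whether those collected so far explain $f$. A failed test produces a further, independent function, so there can be at most $k$ failures.

We first record that the base points control $g$ locally.

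**Lemma 3.1** *There is a constant $\Lambda_0=\Lambda_0(k,s,R)$ with the following property. Let $z\in\phi(\Omega)$, and let $\pi$ be a polynomial of degree at most $r$. If $|g-\pi|\le\delta$ at all points $\phi(p)$, $p\in\mathcal P$, within distance $\Lambda_0h$ of $z$, then $|g(z)-\pi(z)|\le C(\delta+h^s)$.*

**Proof:** By equivalence of norms and scaling, there is $C_1\ge1$ such that
$$\sup_{2D}|\nabla u|\le C_1t^{-1}\sup_D|u|$$
for all polynomials $u$ of degree at most $r$ and all balls $D$ of radius $t$. Here $2D$ is the concentric ball of radius $2t$.

Take $t:=2C_1h$ and $D:=(1-t)z+B_t$. By convexity and (2.1), $D\subset\phi(\Omega)$. Each point of $D$ is therefore within $h$ of some $\phi(p)\in2D$. Such a point $\phi(p)$ is within $\Lambda_0h$ of $z$ if we set $\Lambda_0:=2C_1(R+2)$.

Let $u$ be the Taylor polynomial of $g$ at $z$ of degree $r$, minus $\pi$. Then $|u|\le\delta+Ch^s$ at these points $\phi(p)$, and so
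$$\sup_D|u|\le\delta+Ch^s+\tfrac12\sup_D|u|.$$
Since $z$ is within $Rt$ of the center of $D$, we also have $|u(z)|\le C\sup_D|u|$. $\square$

The support function of $\operatorname{conv}\phi(\mathcal P)$ is at least $1-h$ on unit vectors. Hence
$$B_{1/2}\subset\operatorname{conv}\phi(\mathcal P).\tag{3.1}$$

### 3.1 Coordinates that can be evaluated

For a point $x_i\in\Omega$, consider the affine function
$$\ell_i(x):=\nabla f(x_i)\cdot(x-x_i)=\nabla g(\phi(x_i))\cdot(\phi(x)-\phi(x_i)).\tag{3.2}$$
It is bounded by $C$ on $\Omega$. We do not know its coefficients, but two queries give its value at any $x\in\Omega$. Indeed, with $\delta:=\rho^{2/\alpha}$, the quotient
$$\delta^{-1}\big[f(x_i+\delta(x-x_i))-f(x_i)\big],$$
computed from the answers, differs from $\ell_i(x)$ by at most $C\delta^\alpha+2\eta_0/\delta\le\rho$. Gradients are used in a similar implicit way in [3], for testing under the Gaussian measure.

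The algorithm runs in stages $j=0,1,\dots$. At the start of stage $j$ it has points $x_i,y_i,y_i'\in\Omega$, $1\le i\le j$, with the following property.

**Independence Property:** *For each $1\le i\le j$,*
$$|\ell_i(y_i)-\ell_i(y_i')|\ge\epsilon,\qquad|\ell_l(y_i)-\ell_l(y_i')|\le2\rho\quad(1\le l<i).\tag{3.3}$$

Let $\ell:=(1,\ell_1,\dots,\ell_j)^T$. For each $p\in\mathcal P$, we compute an approximation $\tilde\ell(p)$ with first coordinate $1$ and $\|\tilde\ell(p)-\ell(p)\|_\infty\le\rho$. We then choose $p_0,\dots,p_j\in\mathcal P$ to maximize $|\det V|$, where
$$V:=[\tilde\ell(p_0),\dots,\tilde\ell(p_j)].$$

**Lemma 3.2** *If (3.3) holds with $j\le k+1$, then $j\le k$ and $\|V^{-1}\|\le C\epsilon^{-k}$.*

**Proof:** The case $j=0$ is trivial. For $j\ge1$, the matrix $W:=(\ell_l(y_i)-\ell_l(y_i'))_{l,i=1}^j$ has bounded entries and is triangular up to errors of size $2\rho$. Since $\rho\le\epsilon^{k+2}$,
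$$|\det W|\ge\epsilon^j-C\rho\ge\epsilon^j/2.$$
By (3.2), $W$ has rank at most $k$. Hence $j\le k$.

By (3.1), each vector $\phi(y_i)-\phi(y_i')\in B_{2R}$ is $2R$ times a difference of two points of $\operatorname{conv}\phi(\mathcal P)$. Fix $p'_0\in\mathcal P$. Each column of $W$ is then a combination of the vectors $(\ell_l(p)-\ell_l(p'_0))_{l=1}^j$, $p\in\mathcal P$, with coefficients of total modulus at most $4R$. By multilinearity, there are $p'_1,\dots,p'_j\in\mathcal P$ with
$$|\det[\ell(p'_0),\dots,\ell(p'_j)]|\ge(4R)^{-j}\epsilon^j/2.$$
Replacing $\ell$ by $\tilde\ell$ changes this determinant by at most $C\rho$. Thus $|\det V|\ge c\epsilon^k$. The entries of $V$ are bounded, so the lemma follows. $\square$

We introduce the barycentric coordinates
$$\beta(x):=V^{-1}\ell(x),\qquad\tilde\beta(p):=V^{-1}\tilde\ell(p).$$
Both lie in $H:=\{\zeta\in\mathbb R^{j+1}:\zeta_0+\dots+\zeta_j=1\}$, where distances will be taken in the maximum norm. They have three properties.

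(a) We have $\|\tilde\beta(p)\|_\infty\le1$ for $p\in\mathcal P$. This follows from Cramer's rule and the maximality of $|\det V|$.

(b) At any $x\in\Omega$, at most $2k$ queries give $\beta(x)$ with error at most $C\epsilon^{-k}\rho\le\eta$. In particular, $\|\beta(p)-\tilde\beta(p)\|_\infty\le\epsilon$.

(c) We have $\beta=T\circ\phi$ for an affine map $T:\mathbb R^k\to H$ whose components are $4$-Lipschitz. The factorization comes from (3.2). The Lipschitz bound holds because each component is bounded by $2$ on $B_{1/2}$, by (a), (b) and (3.1).

### 3.2 Padding points and the test

Let $\mathcal C$ be a maximal $h$-separated subset of $\tilde\beta(\mathcal P)$. With $\Lambda:=4\Lambda_0+9$, put
$$\mathcal P_a:=\{p\in\mathcal P:\ \|\tilde\beta(p)-a\|_\infty\le\Lambda h\},\qquad a\in\mathcal C.$$
These sets are nonempty, and each base point belongs to at most $C$ of them.

Fix $a\in\mathcal C$ and an index $i$ with $a_i\ge1/(k+1)$. Let $e_0,\dots,e_j$ be the coordinate vectors and let $\Lambda_1:=4(k+1)\Lambda$. The *nodes* of $a$ are the points
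$$\zeta=a+\sum_{l\ne i}t_l(e_l-a),\qquad t_l=(\Lambda_1+\nu_l)h,\tag{3.4}$$
where the $\nu_l$ are nonnegative integers with sum at most $r$.

The linear map $t\mapsto\sum_{l\ne i}t_l(e_l-a)$ is a bijection from $\mathbb R^j$ onto $H-a$. It and its inverse have norm at most $C$, because the $i$-th coordinate of the image is $-a_i\sum t_l$. The nodes are therefore a uniformly nondegenerate copy, at scale $h$, of the standard interpolation lattice for polynomials of degree $r$ on $H$. When $j=0$, there is a single node.

For $p\in\mathcal P_a$, write $b:=\tilde\beta(p)$ and note that $b_i\ge1/(2k+2)$. Define an affine map on $H$ by
$$\sigma_{a,p}(\zeta):=\frac{\zeta_i}{b_i}\,p+\sum_{l\ne i}\Big(\zeta_l-\frac{\zeta_ib_l}{b_i}\Big)p_l.\tag{3.5}$$
The coefficients add up to $1$, and $\sigma_{a,p}(b)=p$.

At a node, all the coefficients are nonnegative. This is clear for the first one, since $\sum t_l\le1$. The coefficient of $p_l$ equals
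$$t_l+\Big(1-\sum_{m\ne i}t_m\Big)\frac{a_lb_i-a_ib_l}{b_i},$$
and the fraction has modulus at most $2\Lambda h/b_i\le\Lambda_1h\le t_l$.

So $\sigma_{a,p}(\zeta)\in\Omega$ at each node $\zeta$. These are our *padding points*, and there are at most $C\#\mathcal P$ of them.

If the coefficients in (3.5) are applied to the vectors $\tilde\ell(p)=Vb$ and $\tilde\ell(p_l)=Ve_l$, the result is $V\zeta$. Hence, at each node,
$$\|\ell(\sigma_{a,p}(\zeta))-V\zeta\|_\infty\le\rho\qquad\text{for all }p\in\mathcal P_a.\tag{3.6}$$
Thus the functions $\ell_1,\dots,\ell_j$ take almost the same values at all padding points of one node.

We ask for $f$ at all padding points. The test *fails* if, for some $a$ and some node $\zeta$ of $a$, the answers at two of the points $\sigma_{a,p}(\zeta)$, $p\in\mathcal P_a$, differ by more than $4\epsilon$.

**Case 1: the test fails.** Call the two points $y_{j+1}$ and $y'_{j+1}$, and put
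$$\psi(t):=f\big(y_{j+1}+t(y'_{j+1}-y_{j+1})\big),\qquad0\le t\le1.$$
We use the bisection of [4, §7]. Halve $[0,1]$ repeatedly, always keeping a half over which the answers change the most. Stop after $J$ steps, where $J$ is the least integer with $2^{-J}\le\epsilon^{2/\alpha}$.

The answers at the ends of the last interval differ by at least $4\epsilon2^{-J}$, and $\eta_0\le\epsilon2^{-J}$. So $|\psi'|\ge2\epsilon$ somewhere in this interval. At its left endpoint, $|\psi'|\ge2\epsilon-C2^{-J\alpha}\ge\epsilon$.

Let $x_{j+1}$ be the corresponding point of $\Omega$. The first part of (3.3) now holds for $i=j+1$, and the second part follows from (3.6). We pass to stage $j+1$. By Lemma 3.2, this case cannot occur when $j=k$.

**Case 2: the test is passed.** For each $a\in\mathcal C$, choose one $p\in\mathcal P_a$. Let $\pi_a$ be the polynomial of degree at most $r$ on $H$ whose value at each node $\zeta$ is the answer received at $\sigma_{a,p}(\zeta)$.

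Only now do we learn the coordinates themselves. By (c), the functions $(\beta_l-\beta_l(x_*))/4$, $1\le l\le j$, belong to $\mathcal L$. By (b), we can answer queries to them at precision $\eta$. We run an optimal algorithm for $\mathcal L$ with accuracy $\epsilon$ on each of them. This gives functions $\hat\beta_l$ with $\sup_\Omega|\hat\beta_l-\beta_l|\le5\epsilon$. With $\hat\beta_0:=1-\sum_{l\ge1}\hat\beta_l$, we get a map $\hat\beta:\Omega\to H$ satisfying
$$\|\hat\beta(x)-\beta(x)\|_\infty\le5k\epsilon\le h,\qquad x\in\Omega.\tag{3.7}$$
The algorithm stops and returns
$$\hat f(x):=\pi_a(\hat\beta(x)),\qquad\text{where }a\in\mathcal C\text{ is nearest to }\hat\beta(x).$$

**Theorem 3.3** *Let $s>1$, let $\Omega\subset\mathbb R^N$ be a convex body, and let $\Phi$ be a nonempty family of affine maps satisfying (2.1). There are $c,C>0$, depending only on $k,s,R$, such that for $0<\eta\le\epsilon\le c$,*
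$$n(\mathcal F,C\epsilon,\eta^\kappa)\le C\big[\tau(\epsilon^{1/s})+n(\mathcal L,\epsilon,\eta)\big].\tag{3.8}$$
*Consequently,*
$$C^{-1}n(C\epsilon)\le\tau(\epsilon^{1/s})+\lambda(\epsilon)\le2\,n(c\epsilon).\tag{3.9}$$

**Proof:** Take $\#\mathcal P=\tau(h)$. There are at most $k+1$ stages. Apart from the learning of $\beta$, each uses at most $C\#\mathcal P+J$ queries, and $J\le C\log(1/h)\le C\#\mathcal P$. Learning $\beta$ uses at most $2k^2(n(\mathcal L,\epsilon,\eta)+1)$ queries. This gives the count in (3.8).

To bound the error, consider the last stage. For $a\in\mathcal C$ and $p\in\mathcal P_a$, define
$$v_{a,p}:=g\circ\phi\circ\sigma_{a,p}\quad\text{on }H.$$
By (2.1) and (3.5), the linear part of $\phi\circ\sigma_{a,p}$ is bounded by $C$. So $v_{a,p}$ has $C^s$ norm at most $C$, and in particular it is $C$-Lipschitz.

Because the test was passed, $|v_{a,p}-\pi_a|\le5\epsilon$ at the nodes of $a$. Replace $v_{a,p}$ by its Taylor polynomial at $a$, at a cost of $Ch^s=C\epsilon$, and use the stability of interpolation at the nodes (3.4). This gives
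$$|v_{a,p}(\zeta)-\pi_a(\zeta)|\le C\epsilon,\qquad\zeta\in H,\quad\|\zeta-a\|_\infty\le2\Lambda h.\tag{3.10}$$
Since $v_{a,p}(\tilde\beta(p))=f(p)$, property (b) yields
$$|f(p)-\pi_a(\beta(p))|\le C\epsilon,\qquad p\in\mathcal P_a.\tag{3.11}$$

Now let $x\in\Omega$. Some $\phi(p)$ is within $h$ of $\phi(x)$. By (b), (c) and the maximality of $\mathcal C$, the point $\beta(x)$ is within $6h$ of $\mathcal C$. By (3.7), the center $a$ used in $\hat f(x)$ is within $7h$ of $\hat\beta(x)$ and within $8h$ of $\beta(x)$.

Any base point $p$ with $|\phi(p)-\phi(x)|\le\Lambda_0h$ therefore satisfies
$$\|\tilde\beta(p)-a\|_\infty\le\epsilon+4\Lambda_0h+8h\le\Lambda h,$$
and so belongs to $\mathcal P_a$. By (3.11), Lemma 3.1 applies to the polynomial $\pi_a\circ T$ at $z=\phi(x)$, with $\delta=C\epsilon$. We conclude that
$$|f(x)-\pi_a(\beta(x))|\le C\epsilon.$$
Finally, (3.7), (3.10) and the Lipschitz bound for $v_{a,p}$ give $|\pi_a(\beta(x))-\pi_a(\hat\beta(x))|\le C\epsilon$. This proves (3.8).

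Taking $\eta$ small gives the first inequality in (3.9). The second is Lemma 2.1. $\square$

**Remark:** The error allowed in the answers can also be an error in the model. The same bound holds if the values of $f$ are exact and $f$ is only within $\eta^\kappa$ of a member of $\mathcal F$.

## 4 Constructing base points

Theorem 3.3 leaves a geometric question. Up to polynomial factors, this question also concerns only linear functions. Let $\mu(h)$ be the least size of a set $\mathcal P\subset\Omega$ such that
$$\max_{\mathcal P}u\ge\max_\Omega u-h\qquad\text{for all }u\in\mathcal L.\tag{4.1}$$

**Theorem 4.1** *Under (2.1), for $0<h\le1$,*
$$\mu(h)\le\tau(h),\qquad\tau(2h)\le C\mu(h)^{k+1}h^{-k}.$$
*Hence, for a sequence of pairs $(\Omega_N,\Phi_N)$ with fixed $k$, $R$ and $s>1$, the number $n(\epsilon)$ is bounded by a polynomial in $N$ and $1/\epsilon$ if and only if $\mu(h)$ is bounded by a polynomial in $N$ and $1/h$.*

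**Proof:** Every $h$-net satisfies (4.1). Conversely, (4.1) is an inequality between support functions, and it says that $\phi(\Omega)\subset\operatorname{conv}\phi(\mathcal P)+B_h$. By Carathéodory's theorem, this convex hull is covered by the images of the simplices spanned by $k+1$ points of $\mathcal P$. Place on each simplex a barycentric grid with mesh $ch$. The union of these grids is a $2h$-net. The last assertion follows from (3.9) and $\lambda\le N$. $\square$

If $\Omega$ is a polytope, its vertices satisfy (4.1) for every $h$. So on a fixed polytope, $n(\epsilon)$ has order $\epsilon^{-k/s}$ for every $\Phi$ satisfying (2.1). A curved boundary can change the exponent. The next result treats the setting of [8] without conditions on the gradient or on the sparsity of the rows. Its lower bound for $k=1$ is in [12].

**Theorem 4.2** *Let $\Omega$ be the Euclidean unit ball of $\mathbb R^N$, $N\ge k+2$, and let $\Phi$ consist of all $k\times N$ matrices with orthonormal rows. Put $d:=(N+k-2)/2$. For $s>1$ and small $\epsilon$,*
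$$c\,\epsilon^{-d/s}\le n(\epsilon)\le C\epsilon^{-d/s}\log(1/\epsilon),$$
*where the constants also depend on $N$.*

**Proof:** Let $X$ be uniform on the unit sphere. For $A\in\Phi$, the density of $AX$ on $B_1$ is proportional to $(1-|z|^2)^{(N-k-2)/2}$. Hence
$$\mathbb P(|AX-z|\le h)\ge ch^d\quad(z\in B_1),\qquad\mathbb P(|AX-e_1|\le2h)\le Ch^d.$$
Take $h/3$-dense subsets of $\Phi$, in operator norm, and of $B_1$, with at most $h^{-C}$ pairs $(A,z)$ in all. By a union bound, $Ch^{-d}\log(1/h)$ independent copies of $X$ contain, with positive probability, a point with $|AX-z|\le h/3$ for every pair. They then form an $h$-net.

For the lower bound, choose $A$ uniformly at random. If $p\in\Omega$ and $|Ap-e_1|\le h$, then $|p|\ge1-h$ and $|A(p/|p|)-e_1|\le2h$. For each $p$, this has probability at most $Ch^d$. So $\tau(h)\ge ch^{-d}$. Now apply (3.9) and $\lambda\le N$. $\square$

## 5 Matrices with nonnegative minors

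From now on $\Omega=[-1,1]^N$ and $x_*=0$. When $k=1$ and the entries of $A$ are nonnegative, the diagonal of the cube is mapped onto $A\Omega$. This is the starting point of [2, 4].

For $k=2$, nonnegative entries no longer help. Let $N$ be even, divide the indices into pairs, and form a set $S$ by choosing one index from each pair at random. Let the two rows of $A$ take the averages over $S$ and over its complement. The difference of the rows has maximum $2$ on $\Omega$. By Hoeffding's inequality, it exceeds $1$ at a given point with probability at most $e^{-N/16}$. So $\mu(1/2)\ge e^{N/16}$ for this family.

The condition that does extend is positivity of minors. Let $\Phi^+$ be the set of all maps $Ax+b$ that satisfy (2.1) and whose $k\times k$ minors, with columns in increasing order, are nonnegative. Every matrix of rank $k$ with nonnegative maximal minors can be normalized to lie in $\Phi^+$.

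We first construct the substitute for the diagonal. For $I\subset\{1,\dots,N\}$ with $\#I=k-1$, put
$$\chi_I(i):=(-1)^{\#\{t\in I:\ t>i\}},\qquad i\notin I.$$
Let $F_I$ be the face of $\Omega$ on which $x_i=\chi_I(i)$ for all $i\notin I$. Let $\Sigma$ be the union of the $k$-dimensional pyramids with apex $0$ and bases $\pm F_I$.

**Lemma 5.1** *If $A$ has rank $k$ and nonnegative maximal minors, then $A\Sigma=A\Omega$.*

This is a form of the classical relation between total positivity and sign changes (see [13]).

**Proof:** Suppose first that all maximal minors are positive, and let $a_1,\dots,a_N$ be the columns. The face of $A\Omega$ with outer normal $w$ is the image of the set of $x\in\Omega$ such that $x_i=\operatorname{sign}(w\cdot a_i)$ whenever $w\cdot a_i\ne0$.

If this face is a facet, then $w$ is orthogonal to exactly $k-1$ columns, with indices $I=\{t_1<\dots<t_{k-1}\}$. Up to a common factor, $w\cdot a_i$ equals $\det[a_{t_1},\dots,a_{t_{k-1}},a_i]$, whose sign is $\chi_I(i)$. So every facet is one of the sets $\pm AF_I$, and $A\Sigma=A\Omega$.

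In general, we use the fact that all minors of $G_\xi:=(\xi^{(i-j)^2})_{i,j=1}^N$ are positive for $0<\xi<1$ [13]. By the Cauchy–Binet formula, $AG_\xi$ has positive maximal minors, and it tends to $A$ as $\xi\to0$. The conclusion passes to the limit because $\Sigma$ is compact. $\square$

For lower bounds we use binary search trees, as in the mistake bound for threshold functions [11]. Arrange $2^{L+1}-1$ consecutive indices as a complete binary search tree. It has $2^L$ leaves, each with $L$ proper ancestors. For a leaf $t$, define
$$u_t(x):=\frac1L\sum_{i\text{ proper ancestor of }t}\operatorname{sign}(i-t)\,x_i.$$

**Tree Property:** *Let $x\in\Omega$.*

*(i) If $t\ne t'$, then $u_t(x)+u_{t'}(x)\le2-2/L$.*

*(ii) The fraction of leaves with $u_t(x)>1/2$ is at most $e^{-L/8}$.*

For (i), the last common ancestor of $t$ and $t'$ enters the two sums with opposite signs. For (ii), descend from the root by fair coin tosses. The partial sums of $Lu_t(x)$ form a martingale with increments bounded by $1$, and Azuma's inequality applies.

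We also need a supply of matrices. Suppose that $I=\{t_1<\dots<t_{k-1}\}$ and that $v\in\mathbb R^N$ satisfies
$$\|v\|_{\ell_1}=1,\qquad v_i=0\quad(i\in I),\qquad\chi_I(i)v_i\ge0\quad(i\notin I).\tag{5.1}$$
Then the map
$$x\mapsto(x_{t_1},\dots,x_{t_{k-1}},v\cdot x)\tag{5.2}$$
belongs to $\Phi^+$. Indeed, its image is $[-1,1]^k$, and each of its nonzero maximal minors is one of the numbers $\chi_I(i)v_i$.

**Theorem 5.2** *Let $\Omega=[-1,1]^N$, $\Phi=\Phi^+$, $s>1$, $k\ge2$ and $N\ge4k$. For $0<\epsilon\le c$,*
$$n(\epsilon)\le CN^{k-1}\epsilon^{-k/s}.$$
*If $\epsilon\le c(\log N)^{-s}$, then every deterministic algorithm with uniform error $\epsilon$, even one that receives exact values, needs at least*
$$c\,N^{k-1}\epsilon^{-k/s}/\log N$$
*queries.*

**Proof:** Parametrize each pyramid of $\Sigma$ by a radial variable and the $k-1$ free coordinates of its base. By (2.1), every $\phi\in\Phi^+$ is $R$-Lipschitz in each parameter. Lemma 5.1 and a uniform grid on each pyramid give
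$$\tau(h)\le C\binom N{k-1}h^{-k}.$$
Since $\lambda\le N$, the upper bound follows from Theorem 3.3.

For the lower bound, put $L:=\lfloor\log_2(N/(k-1))\rfloor-1\ge1$, and place $k-1$ trees on consecutive disjoint blocks of indices. For each choice $I=\{t_1,\dots,t_{k-1}\}$ of one leaf from each tree, define
$$v_I\cdot x:=\frac1{k-1}\sum_{l=1}^{k-1}(-1)^{k-1-l}u_{t_l}(x).$$
This vector satisfies (5.1). Let $\phi_I\in\Phi^+$ be the map (5.2), and put $\delta:=1/((k-1)L)$. By part (i) of the Tree Property, applied to $x$ or $-x$, the caps
$$\{x\in\Omega:\ v_I\cdot x>1-\delta\}$$
are pairwise disjoint. There are $2^{L(k-1)}\ge cN^{k-1}$ of them.

Let $\mathcal P$ be an $h$-net with $h<\delta/2$. The box $[-1,1]^{k-1}\times[1-\delta/2,1]$ is covered by the balls of radius $h$ about $\phi_I(\mathcal P)$, and only points in the cap of $I$ can contribute. By volume, this cap contains at least $c\delta h^{-k}$ base points. Summing over $I$ gives
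$$\tau(h)\ge cN^{k-1}h^{-k}/\log N.$$
Lemma 2.1 completes the proof. $\square$

**Remark:** The upper bound needs only polynomial precision. Querying the coordinate vectors gives $n(\mathcal L,\epsilon,\epsilon/N)\le N$, so (3.8) applies with $\eta=\epsilon/N$.

## 6 Matrices with compressible rows

Fix $0<q<1$ and $M\ge3^{1/q}$, and put $\gamma:=q/(1-q)$. In this section, constants may also depend on $q$ and $M$. Let $\Phi_q$ be the set of maps satisfying (2.1) whose rows have $\ell_q$ norm at most $M$.

We use the following standard result [9, Chapters 6 and 9]. For $m\ge1$ and $N\ge2$, there is a set of at most $Cm\log N$ sign vectors such that any $a\in\mathbb R^N$ can be recovered from its inner products with them, given with errors at most $\eta$, with $\ell_1$ error at most
$$C\big(\sigma_m(a)_{\ell_1}+\sqrt m\,\eta\big).$$
Here $\sigma_m(a)_{\ell_1}$ is the error of best $m$-term approximation, which is at most $\|a\|_{\ell_q}m^{-1/\gamma}$. For $\Phi\subset\Phi_q$ and $\epsilon\le1$, it follows that
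$$\lambda(\epsilon)\le C\epsilon^{-\gamma}\log N.\tag{6.1}$$

For $k=1$ and $\Phi=\Phi_q\cap\Phi^+$, the diagonal gives $\tau(h)\le C/h$. Theorem 3.3 then returns the bound $C(\epsilon^{-1/s}+\epsilon^{-\gamma}\log N)$ known from [2, 4]. For $k\ge2$, no bound of this form is possible.

**Theorem 6.1** *Let $\Omega=[-1,1]^N$, $s>1$, $k\ge2$, and $\Phi_q\cap\Phi^+\subset\Phi\subset\Phi_q$, with $q$ and $M$ as above. If $\epsilon\le c$ and $N\ge\exp(C\epsilon^{-\gamma/s})$, then*
$$\exp(c\,\epsilon^{-\gamma/s})\log N\le n(\epsilon)\le\exp(C\epsilon^{-\gamma/s})\log N.$$

**Proof:** By (3.9) and (6.1), it is enough to show that $\tau(h)/\log N$ lies between $\exp(ch^{-\gamma})$ and $\exp(Ch^{-\gamma})$ when $h$ is small and $N\ge\exp(Ch^{-\gamma})$.

*Upper bound.* Given $\phi\in\Phi_q$, keep the largest entries of each row. This gives a set $S$ of at most $m:=\lceil Ch^{-\gamma}\rceil$ indices such that the coordinates outside $S$ can change $\phi$ by at most $h/2$.

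Let $A_S$ consist of the columns indexed by $S$. For $x\in\Omega$, a vertex of the polytope $\{y\in[-1,1]^S:A_Sy=A_Sx_S\}$ has at most $k$ coordinates different from $\pm1$. Round these to a fixed grid $G\subset[-1,1]$, which contains $\pm1$ and has mesh at most $h/(2kR)$ and size at most $C/h$. Every $p\in\Omega$ that has the resulting pattern on $S$ satisfies $|\phi(p)-\phi(x)|\le h$.

Draw a random point whose coordinates are independently $1$, $-1$, or uniform on $G$, each alternative having probability $1/3$. It has a given pattern with probability at least $3^{-m}(\#G)^{-k}$. There are at most $(N\#G+1)^m$ patterns, counting the choice of $S$. By a union bound, $\exp(Ch^{-\gamma})\log N$ such points form an $h$-net with positive probability.

*Lower bound.* Let $\mathcal P$ be an $h$-net with $n$ points, and put
$$L:=\lfloor(5h)^{-\gamma}\rfloor,\qquad\theta:=\tfrac12L^{-1/\gamma},\qquad\omega:=e^{-L/8}.$$
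Then $2h<\theta\le1/2$. Set aside the indices $1,\dots,k-2$. From the others form at least $\sqrt N$ disjoint blocks of $2^{L+1}$ consecutive indices. The first index of a block is its *marker*, and the rest form a tree.

By part (ii) of the Tree Property, we can choose in each block a leaf $t$ for which at most $\omega n$ base points have $u_t(p)>1/2$. Label the block by the following function on $\mathcal P$. Its value is $0$ if $u_t(p)\le1/2$. Otherwise it is the sign of the marker coordinate of $p$, with zero counted as positive.

We claim that the labels are distinct. Suppose that two blocks, with markers $i<i'$, have the same label. Let $t$ be the leaf chosen in the first block, and define
$$v\cdot x:=(1-\theta)\frac{x_{i'}-x_i}2+\theta u_t(x).$$
This vector satisfies (5.1) with $I=\{1,\dots,k-2,t\}$, and $\|v\|_{\ell_q}^q\le3$. So the map (5.2) belongs to $\Phi_q\cap\Phi^+$.

For each $p\in\mathcal P$, either $u_t(p)\le1/2$, or $p_i$ and $p_{i'}$ have the same sign and $(p_{i'}-p_i)/2\le1/2$. In both cases,
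$$v\cdot p\le1-\theta/2<1-h.$$
Since $\max_\Omega v\cdot x=1$, this contradicts the net property and proves the claim.

The number of possible labels is at most
$$\sum_{j\le\omega n}\binom nj2^j\le(2e/\omega)^{\omega n}.$$
Therefore $\omega n(2+L/8)\ge\frac12\log N$, which gives $n\ge\exp(ch^{-\gamma})\log N$. $\square$

**Remarks:**

1. The algorithm uses $s>1$ to obtain linear functions from difference quotients. We do not know whether (3.9) holds for $s\le1$.

2. We have not treated randomized algorithms, or families for which the first inclusion in (2.1) fails. The factor $\log N$ between the two bounds of Theorem 5.2 also remains open.
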